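# Detection of divergent spikes in unknown bounded noise: power envelope and optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations are needed to detect divergent eigenvalues of a $p\times p$ covariance matrix $\Sigma$ when the noise eigenvalues are only known to be bounded. The alternative is that $k$ eigenvalues are at least $p^a$. Here $k$ is fixed ($\kappa=0$) or equals $\lceil p^\kappa\rceil$, $2a+\kappa<1$, and $\mathrm{tr}(\Sigma)$ is of order $p$. When the noise spectrum has enough support points, a bounded spectrum can imitate the first $L=\lfloor(1-\kappa)/a\rfloor$ moments of the spiked one. We derive the resulting power envelope for Gaussian data with equal spikes. We also give a two-stage procedure that asymptotically controls size and power for independent components with bounded fourth moments. Its sample size matches the Gaussian lower bound up to a factor arbitrarily close to one. When $\mathrm{tr}(\Sigma^2)$ is of order $p$, this sample size is of order $p^{1-2a-2\kappa/(L+1)}$. For $\kappa>0$, the exponent is a discontinuous function of $a$.

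**Keywords:** HDLSS; Moment matching; Power envelope; Spiked model; Two-stage sampling.

**Subject Classifications:** 62H15; 62H10; 62L10.

## 1. INTRODUCTION

Principal component analysis of high-dimension, low-sample-size (HDLSS) data relies on the leading eigenvalues growing with the dimension. One would therefore like to test for such growth, with a sample size that keeps both error probabilities at chosen values.

Let $x_1,x_2,\dots$ be i.i.d. $p$-vectors with unknown mean $\mu$ and unknown covariance matrix $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_p\ge0$. Put $s_\ell=\mathrm{tr}(\Sigma^\ell)$. All limits are taken as $p\to\infty$, with $s_1/p$ bounded away from zero and infinity. We write
$$x_j=\Gamma w_j+\mu, \tag{1.1}$$
where $\Gamma$ is $p\times q$ and $\Gamma\Gamma^T=\Sigma$. Our condition on the distribution, which covers Gaussian data, is:

**(A-i)** The components of $w_j$ are independent, with mean zero, variance one and uniformly bounded fourth moments.

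Fix $a>0$ and $\kappa\ge0$ with $2a+\kappa<1$. Let $k$ be a fixed positive integer if $\kappa=0$, and let $k=\lceil p^\kappa\rceil$ otherwise. The problem is to test
$$H_0:\lambda_1=O(1)\quad\text{vs.}\quad H_1:\lambda_k\ge p^a. \tag{1.2}$$
No numerical bound is specified in $H_0$. A test has *asymptotic level* $\alpha$ if its rejection probability is at most $\alpha+o(1)$ along every sequence of Gaussian populations satisfying $H_0$. We take $\alpha,\beta\in(0,1/2)$, write $\Phi$ for the standard normal c.d.f., and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

Yata et al. (2018) detected divergent spikes by a two-stage test of sphericity. Their null hypothesis requires all but finitely many eigenvalues to be equal, and this requirement matters. If half of the eigenvalues are 1 and half are 2, their Corollary 3.1 shows that the test rejects with probability tending to one, although nothing diverges. We determine the cost of removing the requirement.

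The answer depends on
$$L=\Big\lfloor\frac{1-\kappa}{a}\Big\rfloor\ (\ge2),\qquad V_{J,K}(t)=\sum_{\ell=J+1}^K\frac{t^\ell}{2\ell},\qquad V_J=V_{J,\infty}.$$
The spikes contribute $kp^{a\ell}$ to $s_\ell$, whereas bounded noise contributes $O(p)$. The integer $L$ separates the two cases:
$$kp^{aL}=O(p),\qquad p=o(kp^{a(L+1)}). \tag{1.3}$$
Let $t$ solve $k^2V_L(t)=(z_\alpha+z_\beta)^2$. Under (A-i), the sample size $ts_2/p^{2a}$ suffices asymptotically for size $\alpha$ and power $1-\beta$, up to a factor arbitrarily close to one. It is also necessary, in the sense of Theorem 5.2, for Gaussian data with $k$ spikes equal to $p^a$ and bounded noise whose limiting spectrum has at least $L/2$ positive support points.

For example, $p^{1/4}$ spikes of size $p^{1/4}$ in such noise require order $p^{3/8}$ observations. If the exponent of their size is raised by any small amount, $o(p^{1/3})$ observations suffice.

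For white noise and $p/n\to c\in(0,\infty)$, power envelopes below the threshold of Baik et al. (2005) were found by Onatski et al. (2013, 2014) and Johnstone and Onatski (2020). Banerjee and Ma (2018) expanded such likelihood ratios in cycle statistics. Cai and Ma (2013), Ke (2016) and Hansen et al. (2026) treated dense or many-spike departures from a white null. The closest work for correlated noise is Dobriban (2017), who found the best linear spectral statistic for a specified noise spectrum.

On the estimation side, Li et al. (2014) and Kong and Valiant (2017) showed that estimating $s_\ell$ to constant relative error takes order $p^{1-2/\ell}$ observations. The same exponents mark the transitions of the white Wishart law in Chételat and Wells (2019). Lower bounds by moment matching are well established; see Wu and Yang (2016) and, for quantum spectra, Fanizza et al. (2026). To our knowledge, neither the envelope nor the optimal sample size for (1.2) has been obtained. The main difficulty is that the likelihood ratio must be found between two rotation mixtures, neither of which is close to the spherical model.

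Section 2 studies unbiased estimators of $s_\ell$, and Section 3 builds a test from them. Section 4 gives the power envelope. Section 5 gives the two-stage scheme and its optimality. All proofs are in the Appendix.

## 2. UNBIASED ESTIMATORS OF SPECTRAL MOMENTS

Let $D_{ij}=(x_i-x_j)(x_i-x_j)^T/2$ and $(n)_r=n(n-1)\cdots(n-r+1)$. For $n\ge2\ell$, put
$$W_{\ell,n}=\frac1{(n)_{2\ell}}\sum{}^{*}\,\mathrm{tr}(D_{i_1j_1}\cdots D_{i_\ell j_\ell}), \tag{2.1}$$
where $\sum^*$ runs over distinct indices in $\{1,\dots,n\}$. Then $E(W_{\ell,n})=s_\ell$. This is a location-invariant form of the cycle estimator of Li et al. (2014) and Kong and Valiant (2017). For $\ell=2$ it is the estimator of Chen et al. (2010).

We use the scale-free quantities
$$\theta_j=\rho\lambda_j,\qquad \omega_\ell=\rho^\ell s_\ell,\qquad Y_\ell=\frac{\rho^\ell(W_{\ell,n}-s_\ell)}{(2\ell)^{1/2}},\qquad\text{where }\rho=(n/s_2)^{1/2}.$$
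Note that $\omega_2=n$. The next two lemmas hold for any $\Sigma\ne0$.

**Lemma 2.1.** *Assume (A-i). For each fixed $\ell\ge1$, $\mathrm{Var}(Y_\ell)=O\{(1+\omega_\ell)^{2-2/\ell}\}$. In particular, $\mathrm{Var}(W_{2,n}/s_2)=O(1/n)$.*

**Lemma 2.2.** *Assume (A-i), $n\to\infty$, $\theta_1=O(1)$ and $\omega_4/n\to0$. For fixed $K$, the variables $Y_2,\dots,Y_K$ converge jointly in distribution to independent $N(0,1)$ variables, and their variances tend to one. For Gaussian data, $Y_1$ can be included.*

## 3. TEST PROCEDURE FOR (1.2)

In view of (1.3), we look for the spikes only in moments of order above $L$. For a fixed integer $K>L$ and a bounded sequence $t=t(p)>0$, let
$$T_n(t)=V_{L,K}(t)^{-1/2}\sum_{\ell=L+1}^K\frac1{2\ell}\Big(\frac{tn}{W_{2,n}}\Big)^{\ell/2}W_{\ell,n},$$
with $T_n(t)=0$ if $W_{2,n}=0$. The test is defined by
$$\text{rejecting }H_0\iff T_n(t)>z_\alpha. \tag{3.1}$$

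**Theorem 3.1.** *Assume (A-i) and $n\to\infty$.*

*(i) Under $H_0$, if $n=o(p^{1-2/(L+1)})$, then $\mathrm{Size}=\alpha+o(1)$.*

*(ii) Under $H_1$, if $\liminf np^{2a}/(ts_2)\ge1$, then*
$$\mathrm{Power}\ge\Phi\big(kV_{L,K}(t)^{1/2}-z_\alpha\big)+o(1).$$

Part (ii) allows unequal spikes and further divergent eigenvalues.

## 4. POWER ENVELOPE

### 4.1. Likelihood Ratio for Two Spectra

Let $P_\Sigma$ be the law of the Gram matrix $G=(x_i^Tx_j)_{i,j\le n}$ when $x_j\sim N_p(0,\Sigma)$. It depends only on the nonzero eigenvalues of $\Sigma$. We consider the following condition:

**(A-ii)** $\limsup\theta_1<1$, and $\theta_{k_0+1}=O(p^{-\delta})$ for some fixed $k_0\ge0$ and $\delta>0$.

**Theorem 4.1.** *Let $n\to\infty$, and let $\Sigma_0$ and $\Sigma_1$ each satisfy (A-ii). Suppose that*
$$\sum_{\ell=1}^\infty\frac1{2\ell}\Big\{\frac n{\mathrm{tr}(\Sigma_0^2)}\Big\}^{\ell}\big\{\mathrm{tr}(\Sigma_1^\ell)-\mathrm{tr}(\Sigma_0^\ell)\big\}^2\to d^2 \tag{4.1}$$
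*for some $d\in[0,\infty)$. Then $\log(dP_{\Sigma_1}/dP_{\Sigma_0})\Rightarrow N(-d^2/2,d^2)$ under $P_{\Sigma_0}$.*

### 4.2. Imitation of Spikes by Bounded Noise

We evaluate the envelope at the following spectra:

**(A-iii)** $\lambda_1=\dots=\lambda_k=p^a$, $\lambda_{k+1}=O(1)$, and the empirical distribution $F_p$ of $\lambda_{k+1},\dots,\lambda_p$ converges weakly to some $F$.

Under (A-iii), $s_2$ is of order $p$ and $F$ is not concentrated at zero. Let $\nu$ be the smallest degree of a nonzero polynomial that is nonnegative on $[0,\infty)$ and vanishes on the support of $F$. Thus $\nu$ is twice the number of positive support points, plus one if zero is a support point. White noise has $\nu=2$, and an infinite support gives $\nu=\infty$. Put
$$J=\min(L,\nu).$$

**Lemma 4.1.** *Assume (A-iii). There is a sequence $\Sigma_0$ satisfying $H_0$ such that*
$$\mathrm{tr}(\Sigma^\ell)-\mathrm{tr}(\Sigma_0^\ell)=\begin{cases}O(1)&\text{for }\ell\le J,\\ kp^{a\ell}\{1+O(p^{-a})\}&\text{uniformly in }\ell>J.\end{cases}$$

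When $\nu<L$, some moments of order at most $L$ remain useful, and we modify the test. Let $Q$ be the monic polynomial of degree $\nu$ in the definition above, and put
$$Q_\ell(x)=Q(x)(x^{\ell-\nu}-p^{a/2}),\qquad \ell>\nu.$$
In $T_n(t)$, replace $L$ by $\nu$, and replace each $W_{\ell,n}$ with $\ell>\nu$ by the unbiased estimator of $\mathrm{tr}\,Q_\ell(\Sigma)$ formed linearly from (2.1). We call the result the *modified test*.

**Theorem 4.2.** *Assume (A-iii) and $n\to\infty$. Put $t=np^{2a}/s_2$, and suppose that $kV_J(t)^{1/2}\to d<\infty$.*

*(i) Every test of asymptotic level $\alpha$ satisfies*
$$\limsup_{p\to\infty}\ \inf\ \mathrm{Power}\le\Phi(d-z_\alpha),$$
*where the infimum is over the populations $N_p(0,\Sigma)$ with the given eigenvalues.*

*(ii) If $\nu\ge L$, use (3.1). If $\nu<L$ and $\lambda_{k+1},\dots,\lambda_p$ all lie in the support of $F$, use the modified test. In either case, under (A-i), the size is at most $\alpha+o(1)$ under $H_0$. For any $\varepsilon>0$ and sufficiently large fixed $K$, the power is at least $\Phi(d-z_\alpha)-\varepsilon+o(1)$, whatever the eigenvectors.*

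**Remark 4.1.** For spikes over white noise, as in Yata et al. (2018), we have $J=2$ and
$$k^2V_2(t)=-\frac{k^2}{2}\Big\{\log(1-t)+t+\frac{t^2}2\Big\}.$$
Their sphericity test draws its power from the term $k^2t^2/4$, which this envelope omits.

## 5. TWO-STAGE SAMPLING SCHEME AND ITS OPTIMALITY

For $L<K\le\infty$, let $t_K>0$ solve $k^2V_{L,K}(t)=(z_\alpha+z_\beta)^2$, and put
$$C_K=t_K\,\mathrm{tr}(\Sigma^2)/p^{2a}. \tag{5.1}$$
If $\kappa=0$, then $t_K\downarrow t_\infty<1$ as $K\to\infty$. If $\kappa>0$, then for every $K$, including $K=\infty$,
$$C_K=\Big\{\frac{2(L+1)(z_\alpha+z_\beta)^2}{k^2}\Big\}^{1/(L+1)}\frac{\mathrm{tr}(\Sigma^2)}{p^{2a}}\{1+o(1)\}. \tag{5.2}$$

Fix a finite $K>L$. Following Yata et al. (2018), we estimate $\mathrm{tr}(\Sigma^2)$ from a pilot sample.

1. Take $m=\max\{4,\lceil\log p\rceil\}$ observations, and compute $\hat n=\max\{2K,\lceil t_KW_{2,m}/p^{2a}\rceil\}$.
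2. Take $\hat n$ new observations, and apply (3.1) to them with $t=t_K$. The total sample size is $N=m+\hat n$.

**Theorem 5.1.** *Assume (A-i). The two-stage procedure has $\mathrm{Size}=\alpha+o(1)$ under $H_0$ and $\mathrm{Power}\ge1-\beta+o(1)$ under $H_1$. Moreover, $E|N/C_K-1|\to0$.*

**Theorem 5.2.** *Take eigenvalues satisfying (A-iii) with $\nu\ge L$. Consider any sequential test, with stopping time $N$, that has asymptotic level $\alpha$ and power at least $1-\beta+o(1)$ uniformly over the populations $N_p(0,\Sigma)$ with these eigenvalues. Then, for every $\varepsilon\in(0,1)$,*
$$\liminf_{p\to\infty}\ \sup\ P\{N>(1-\varepsilon)C_\infty\}>0,$$
*where the supremum is over the same populations.*

Hence $C_\infty$ is optimal, including its constant, among procedures whose sample size concentrates as in Theorem 5.1. Its order is also optimal for the worst-case expected sample size of any sequential procedure. We do not determine the best constant for that second criterion.

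**Table 1.** Exponent of $p$ in $C_\infty$ when $\kappa=1/4$ and $\mathrm{tr}(\Sigma^2)$ is of order $p$.

| $a$ | $(1/8,\,3/20]$ | $(3/20,\,3/16]$ | $(3/16,\,1/4]$ | $(1/4,\,3/8)$ |
|---|---|---|---|---|
| $L$ | 5 | 4 | 3 | 2 |
| Exponent | $11/12-2a$ | $9/10-2a$ | $7/8-2a$ | $5/6-2a$ |

**Remark 5.1.** Formally setting $L=1$ in (5.2) gives the sample size of Yata et al. (2018) for a sphericity measure of $kp^{2a}$. In the setting of Table 1, its exponent is $3/4-2a$. For $\kappa>0$, giving up whiteness therefore costs a power of $p$.

**Remark 5.2.** For fixed $k$, only the constant jumps, and the jumps can be tiny. For $k=1$, $\alpha=0.05$ and $\beta=0.1$, we have $1-t_\infty<10^{-7}$ for every $L$. All of our results are asymptotic, and we have not studied their finite-sample accuracy.

## A. APPENDIX

We write $W_\ell=W_{\ell,n}$ and use $c$ for constants free of $n$ and $p$. We pass to subsequences when convenient. A limit proved along every admissible sequence is used as a uniform limit.

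Two facts are used repeatedly. First, let $\xi_1,\dots,\xi_r$ be independent centered random vectors with covariance operators at most $c_1I,\dots,c_rI$. The covariance of their tensor product is the tensor product of their covariances. Hence, for an $r$-linear form $\Psi$,
$$E\Psi(\xi_1,\dots,\xi_r)^2\le c_1\cdots c_r\|\Psi\|_{HS}^2. \tag{A.1}$$

Second, let $N_1,\dots,N_\ell$ be independent centered symmetric matrices with $E(N_{ij}N_{i'j'})=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. For $A\succeq0$ and a permutation $\sigma$, put $h_\sigma=\mathrm{tr}(AN_{\sigma(1)}\cdots AN_{\sigma(\ell)})$. Then
$$\sum_\sigma E(h_{\rm id}h_\sigma)=2\ell\,\mathrm{tr}(A^2)^\ell\big[1+O\{\mathrm{tr}(A^4)/\mathrm{tr}(A^2)^2\}\big]. \tag{A.2}$$
Indeed, each choice of $\sigma$ and of one covariance term for each $N_i$ contributes $\prod_i\mathrm{tr}(A^{2b_i})$, where $b_i\ge1$ and $\sum b_i=\ell$. All $b_i$ equal one exactly for the $2\ell$ rotations and reflections of the cycle. Every other contribution is at most $\mathrm{tr}(A^4)\mathrm{tr}(A^2)^{\ell-2}$.

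***Proof of Lemma 2.1.*** Put $A=\Gamma^T\Gamma$, $R_i=w_iw_i^T-I$ and $R_{ij}=(w_iw_j^T+w_jw_i^T)/2$. Then
$$D_{ij}=\Gamma\{I+(R_i+R_j)/2-R_{ij}\}\Gamma^T.$$
By (A-i), $E\{\mathrm{tr}(BR)\}^2\le c\|B\|_F^2$ for every $B$, when $R$ is $R_{ij}$, $R_i$, or the diagonal or off-diagonal part of $R_i$.

Expanding (2.1) writes $W_\ell-s_\ell$ as a fixed linear combination of U-statistics with kernels
$$\mathrm{tr}(R^{(1)}A^{b_1}\cdots R^{(r)}A^{b_r}),\qquad r\ge1,\quad b_i\ge1,\quad \textstyle\sum b_i=\ell.$$
Suppose that $e$ of the random factors are of type $R_{ij}$. The U-statistic is then completely degenerate of order $r+e$, so its second moment is at most $cn^{-r-e}$ times that of its kernel. By (A.1), after multiplication by $\rho^\ell$ its second moment is at most
$$c\,n^{-e}\prod_{i=1}^r(\omega_{2b_i}/n). \tag{A.3}$$
Since $\omega_{2b}/n\le\theta_1^{2b-2}$ and $\theta_1^\ell\le\omega_\ell$, the result follows. □

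***Proof of Lemma 2.2.*** For $b\ge2$ we have $\omega_{2b}/n\le\theta_1^{2b-4}\omega_4/n\to0$. By (A.3), only the terms with $r=\ell$ and $e=0$ remain. Thus $(2\ell)^{1/2}Y_\ell-M_\ell\to0$ in $L^2$, where
$$M_\ell=\frac{\rho^\ell}{(n)_\ell}\sum{}^*\,\mathrm{tr}(AR_{i_1}\cdots AR_{i_\ell}).$$

Suppose first that the $w_i$ are Gaussian. By (A.2), $\mathrm{Var}(M_\ell)\to2\ell$. By rotation, we may take $A$ diagonal. The sum in $M_\ell$ is a multiple Wiener integral of order $2\ell$. Its kernel is nonnegative and is bounded entrywise by
$$f\{(u_1,i_1),(v_1,j_1),\dots,(u_\ell,i_\ell),(v_\ell,j_\ell)\}=\prod_{r=1}^\ell\delta_{i_rj_r}A_{v_ru_{r+1}},\qquad u_{\ell+1}=u_1.$$
Here $\|f\|^2=(ns_2)^\ell$, so $\rho^\ell/(n)_\ell\sim1/\|f\|$.

The $2\ell$ arguments of $f$ form a cycle whose edges carry $I_n$ and $A$ alternately. Split the arguments into two nonempty sets and view $f$ as a matrix. Its operator norm is the product of the operator norms on the cut edges and the Frobenius norms on the other edges. At least one edge is cut, so this norm is at most $n^{-1/2}\max(1,\theta_1)\|f\|$. By $\|BB'\|_F\le\|B\|_{op}\|B'\|_F$, every contraction of order $1,\dots,2\ell-1$ of the symmetrized kernel has norm $o(\|f\|^2)$.

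Multiple integrals of distinct orders with convergent variances and vanishing contractions converge to independent normal variables (Nualart and Peccati, 2005; Peccati and Tudor, 2005). This proves the Gaussian case.

In general, for $\ell\ge2$, delete the diagonal of each $R_i$ in $M_\ell$. A kernel containing a diagonal factor has squared coefficient sum at most $\sum_u\{(A^2)_{uu}\}^2s_2^{\ell-2}\le s_4s_2^{\ell-2}$. Thus the mean squared change is $O(s_4/s_2^2)=o(1)$, for Gaussian and non-Gaussian $w_i$ alike.

What remains is a homogeneous multilinear form in independent standardized variables, whose variance does not depend on their distribution. For such forms of degree at least two with bounded variances, a nondegenerate joint normal limit under Gaussian inputs persists for independent standardized inputs with bounded third absolute moments (Nourdin et al., 2010, Theorem 1.2). Triangular arrays are covered by placing their rows on disjoint index sets. □

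***Proof of Theorem 3.1.*** Put $u_\ell=[t^\ell/\{2\ell V_{L,K}(t)\}]^{1/2}$. Then $\sum u_\ell^2=1$, $\liminf u_{L+1}>0$, and
$$T_n(t)=\sum_{\ell=L+1}^Ku_\ell(s_2/W_2)^{\ell/2}\{Y_\ell+\omega_\ell/(2\ell)^{1/2}\}.$$
By Lemma 2.1, $W_2/s_2\to1$ in probability.

Suppose that $\omega_{L+1}=O(1)$. Then $\theta_1$ and $\omega_{L+1},\dots,\omega_K$ are bounded. Also, $\omega_4\le\eta^2n+\theta_1^4\eta^{-L-1}\omega_{L+1}$ for every $\eta>0$, so $\omega_4/n\to0$. Lemma 2.2 gives
$$T_n(t)-\sum_{\ell=L+1}^K u_\ell\,\omega_\ell/(2\ell)^{1/2}\Rightarrow N(0,1).$$
In (i), $\omega_\ell=O\{p(n/p)^{\ell/2}\}\to0$ for $\ell>L$, which proves the claim. In (ii), $\omega_\ell\ge kt^{\ell/2}\{1+o(1)\}$, so the centering is at least $kV_{L,K}(t)^{1/2}\{1+o(1)\}$.

It remains to treat (ii) when $\omega_{L+1}\to\infty$. By Lemma 2.1, the first summand of $T_n(t)$ tends to infinity in probability and the others are bounded below in probability. Hence the power tends to one. □

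We now prepare the proof of Theorem 4.1. Fix $\epsilon=cp^{-\delta}$ and $\bar\theta<1$. Call a sequence of nonnegative diagonal matrices of order at most $p$ *regular* if $s_2/n\to1$, all entries are at most $\bar\theta$, and at most $k_0$ entries exceed $\epsilon$. Call it *flat* if, in addition, no entry exceeds $\epsilon$.

For a regular sequence, Lemma 2.2 shows that the $W_\ell-s_\ell$ are asymptotically independent $N(0,2\ell)$ under $P_\Sigma$, with variances tending to $2\ell$. The rank eventually exceeds $n$, so $P_\Sigma$ is equivalent to Lebesgue measure on the positive definite cone.

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices with $\langle B,B'\rangle=\mathrm{tr}(BB')/2$. For $\Lambda=\mathrm{diag}(\tau_j)$, write $G=\sum_j\tau_jz_jz_j^T$ with independent $z_j\sim N_n(0,I)$. Its Fourier transform is
$$\phi(S)=Ee^{\langle S,G\rangle}=\prod_j\det(I-\tau_jS)^{-1/2},\qquad S\in i\mathbb S.$$
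Near zero, $\phi=\exp(\sum_\ell s_\ell\pi_\ell)$, where $\pi_\ell(S)=\mathrm{tr}(S^\ell)/(2\ell)$.

For $f(S)=\Psi(S,\dots,S)$ with $\Psi$ real, symmetric and $r$-linear, put $\|f\|^2=r!\|\Psi\|_{HS}^2$. Symmetrization does not increase the Hilbert–Schmidt norm, so $\|ff'\|\le c\|f\|\|f'\|$ for bounded degrees. By (A.2) with $A=I_n$,
$$\|\pi_\ell\|^2=\{1+o(1)\}\,n^\ell/(2\ell). \tag{A.4}$$
The next proof extends to higher order the averaging of scores over independent summands used by Stam (1959).

**Lemma A.1.** *Let $\Lambda$ be flat and fix $r\ge1$. For each real homogeneous polynomial $f$ of degree $r$, there is a centered random variable $\xi_f$ such that*
$$E(\xi_fe^{\langle S,G\rangle})=f(S)\phi(S),\qquad E\xi_f^2\le\{1+o(1)\}n^{-r}\|f\|^2,$$
*uniformly in $f$.*

***Proof.*** Fix $g\ge r$, and split the indices into $g$ groups, each with $v=\sum\tau_j^2\sim n/g$. Consider one group. For the moment, let $\Lambda$ and $G=Z^T\Lambda Z$ refer to this group, where $Z$ is standard Gaussian. Put $H=Z^T\Lambda^2Z$ and $\zeta=1/\lambda_{\min}(H)$.

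We first show that
$$E\zeta^2\le\{1+o(1)\}v^{-2}. \tag{A.5}$$
Since $\lambda_{\min}$ is concave, $E\zeta^2$ is convex in the weights $\tau_j^2\in[0,\epsilon^2]$, whose sum is $v$. Each vertex of this polytope has $h=\lfloor v/\epsilon^2\rfloor$ weights equal to $\epsilon^2$. Therefore $E\zeta^2\le\epsilon^{-4}E\ell_0^{-2}$, where $\ell_0$ is the smallest eigenvalue of a standard $n\times n$ Wishart matrix with $h$ degrees of freedom. As $h/n\to\infty$, we have $\ell_0/h\to1$ in probability. Uniform integrability of $(h/\ell_0)^2$ follows from
$$P\{\ell_0^{-1/2}\ge x\,e\,h^{1/2}/(h-n+1)\}\le x^{-(h-n+1)},\qquad x\ge1,\quad h\ge n+4$$
(Halko et al., 2011, Proposition 10.4). This proves (A.5).

For $B\in\mathbb S$, define the vector field $U(Z)=\Lambda ZH^{-1}B/2$. The derivative of $G$ along $U$ is exactly $B$. We have $\|U\|_F^2\le\zeta\|B\|_F^2/4$, and the derivative of $U$ in a direction $Z'$ is
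$$\tfrac12\Lambda Z'H^{-1}B-\tfrac12\Lambda ZH^{-1}(Z'^T\Lambda^2Z+Z^T\Lambda^2Z')H^{-1}B.$$
A map $Z'\mapsto B_1Z'B_2$ or $B_1Z'^TB_2$ has Hilbert–Schmidt norm $\|B_1\|_F\|B_2\|_F$. Also, $\|\Lambda ZH^{-1}\|_{op}^2=\zeta$, and $\Lambda ZH^{-1}Z^T\Lambda$ is a projection of rank $n$. Hence
$$\|DU\|_{HS}\le\tfrac12\zeta(v^{1/2}+2\epsilon n^{1/2})\|B\|_F.$$

Let $\xi(B)=\mathrm{tr}(Z^TU)-\mathrm{div}\,U$. Gaussian integration by parts gives
$$E\{\xi(B)e^{\langle S,G\rangle}\}=\langle S,B\rangle Ee^{\langle S,G\rangle},\qquad E\xi(B)^2\le E\|U\|_F^2+E\|DU\|_{HS}^2$$
(Nualart, 2006, Proposition 1.3.1). To justify it, replace $H$ by $H+\eta I$ and let $\eta\downarrow0$; the bounds above provide domination. By (A.5), $E\xi(B)^2\le\{1+o(1)\}\langle B,B\rangle/v$. Since $\xi(B)$ is linear in $B$, it defines a centered random element of $\mathbb S$.

The groups thus give independent elements $\xi_1,\dots,\xi_g$. Put
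$$\xi_f=\binom gr^{-1}\sum_{i_1<\dots<i_r}\Psi(\xi_{i_1},\dots,\xi_{i_r}).$$
Independence gives the transform identity. The summands are uncorrelated, so (A.1) gives $E\xi_f^2\le\{1+o(1)\}\{g^r/(g)_r\}n^{-r}\|f\|^2$. Let $g\to\infty$ sufficiently slowly. □

**Lemma A.2.** *For flat $\Lambda$ and fixed $\ell$, $E\{\xi_{\pi_\ell}-(W_\ell-s_\ell)/(2\ell)\}^2\to0$.*

***Proof.*** The statistic $W_\ell$ is a homogeneous polynomial of degree $\ell$ in $G$. Differentiating the identity of Lemma A.1 at zero shows that $E(\xi_{\pi_\ell}W_\ell)$ equals the constant $\pi_\ell(\nabla)W_\ell$. On the other hand, for every diagonal $\Lambda\succeq0$,
$$s_\ell=EW_\ell=\{\phi(\nabla)W_\ell\}(0)=s_\ell\,\pi_\ell(\nabla)W_\ell+(\text{a polynomial in }s_1,\dots,s_{\ell-1}).$$
The power sums $s_1,\dots,s_\ell$ are algebraically independent for $p\ge\ell$, so the constant is one. Expand the square, and use (A.4), Lemma A.1 and $\mathrm{Var}(W_\ell)\to2\ell$. □

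For regular sequences $\Sigma$ and $\Sigma'$, suppose that the limits $\Delta_\ell=\lim\{\mathrm{tr}(\Sigma'^\ell)-\mathrm{tr}(\Sigma^\ell)\}$ exist and that $D=\sum_\ell\Delta_\ell^2/(2\ell)<\infty$. Put
$$\Xi_K=\sum_{\ell=1}^K\frac{\Delta_\ell}{2\ell}\Big\{W_\ell-\mathrm{tr}(\Sigma^\ell)-\frac{\Delta_\ell}2\Big\}.$$
We write $\Sigma\approx\Sigma'$ if, in addition, for every $\eta>0$,
$$\lim_{K\to\infty}\limsup_{p\to\infty}P_\Sigma\{|\log(dP_{\Sigma'}/dP_\Sigma)-\Xi_K|>\eta\}=0. \tag{A.6}$$
In that case the log likelihood ratio converges to $N(-D/2,D)$, and the two laws are mutually contiguous by Le Cam's first lemma. Up to $o(1)$, $\Xi_K$ changes sign when the pair is reversed and adds along a chain. Hence $\approx$ is symmetric and transitive.

**Lemma A.3.** *If $\Lambda$ and $\Lambda'$ are flat and all the limits $\Delta_\ell$ are finite, then $\Lambda\approx\Lambda'$. If all $\Delta_\ell$ vanish, the total variation distance between $P_\Lambda$ and $P_{\Lambda'}$ tends to zero.*

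***Proof.*** Pad both matrices with zeros to order $p$. Fix $K\ge2$ with $p^2\epsilon^K\to0$, so that $\Delta_\ell=0$ for $\ell\ge K$. Let $\Delta_{\ell,p}=\sum_j(\tau_j'^\ell-\tau_j^\ell)$.

We first join the two spectra by a path that is nearly straight in the first $K$ moments. By the Steinitz lemma, vectors in $\mathbb R^K$ with norm at most one and sum zero can be ordered so that every partial sum has norm at most $K$ (Grinberg and Sevast'yanov, 1980). Apply it to the vectors $(\tau_j'^\ell-\tau_j^\ell-\Delta_{\ell,p}/p)_{\ell\le K}$, which have norm $O(\epsilon)$. In the resulting order, move $\tau_j$ linearly to $\tau_j'$ while $u$ runs over $[(j-1)/p,j/p]$. The power sums along this path satisfy, for $\ell\le K$,
$$s_\ell(u)=s_\ell(0)+u\Delta_{\ell,p}-\eta_\ell(u),\qquad|\eta_\ell|\le c\epsilon,\quad|\dot\eta_\ell|\le cp\epsilon. \tag{A.7}$$
In particular, the matrices on the path are flat. Let $\phi_u$ and $f_u$ be the transform and density of $G$ at time $u$.

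Write $\|\cdot\|_*$ for the total variation norm of the signed measure having a given transform. This norm obeys Minkowski's integral inequality and is unchanged by a factor $e^{\langle S,B\rangle}$ with $B\in\mathbb S$. By Lemma A.1 and (A.4), for any fixed product,
$$\|\pi_{\ell_1}\cdots\pi_{\ell_r}\phi_u\|_*\le c. \tag{A.8}$$

While the $j$th entry moves, $\dot\phi_u=\sum_{\ell\le K}\dot s_\ell\pi_\ell\phi_u+\psi_u$, where
$$\psi_u=\tfrac12\dot\tau_j\tau_j^K\,\mathrm{tr}\{S^{K+1}(I-\tau_jS)^{-1}\}\phi_u=\tfrac12\dot\tau_j\tau_j^K\,E\{z^TS^{K+1}z\;e^{\langle S,\tau_jzz^T\rangle}\}\,\phi_u^{(j)}.$$
Here $z\sim N_n(0,I)$, and $\phi_u^{(j)}$ omits the $j$th factor. For fixed $z$, the multilinear form $z^TS_1\cdots S_{K+1}z$ has squared coefficient sum $\|z\|^4n^K$. Apply Lemma A.1 conditionally on $z$. Since $|\dot\tau_j|\le p\epsilon$ and $n\le p$ eventually, we get
$$\|\pi_{\ell_1}\cdots\pi_{\ell_r}\psi_u\|_*\le cp\,\epsilon^{K+1}n^{1/2}\to0 \tag{A.9}$$
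for any fixed product, including the empty one.

The derivatives $\dot\eta_\ell$ need not be small, so we cancel them with a correction factor. Put
$$\pi=\sum_{\ell\le K}\Delta_{\ell,p}\pi_\ell,\qquad q_u=\sum_{\ell\le K}\eta_\ell(u)\pi_\ell,\qquad\chi_u=\sum_{r=0}^Kq_u^r/r!.$$
From (A.7) and $\dot\chi_u=\dot q_u(\chi_u-q_u^K/K!)$,
$$\frac d{du}(\chi_u\phi_u)=\pi\chi_u\phi_u-\dot q_uq_u^K\phi_u/K!+\chi_u\psi_u.$$
By (A.8), the second term has norm $O(p\epsilon^{K+1})$, while $(\chi_u-1)\phi_u$ and $\pi(\chi_u-1)\phi_u$ have norm $O(\epsilon)$. Together with (A.9), this gives
$$\sup_u\Big\|\phi_u-\phi_0-\int_0^u\pi\phi_w\,dw\Big\|_*\to0.$$
By Lemma A.2 and (A.7), it follows that
$$\sup_u\Big\|f_u-f_0-\int_0^u\{\Xi_K+(\tfrac12-w)D\}f_w\,dw\Big\|_{L^1}\to0.$$

The equation with zero error is solved by $f_0\exp\{u\Xi_K+u(1-u)D/2\}$. For each fixed $b$, Gronwall's inequality on the set $\{|\Xi_K|\le b\}$ therefore yields
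$$\int_{|\Xi_K|\le b}|f_1-f_0e^{\Xi_K}|\to0.$$
Since $\Xi_K$ is tight under $P_\Lambda$, we obtain (A.6). If all $\Delta_\ell$ vanish, then $\Xi_K=0$, and the last display is the second claim. □

The next lemma adds one spike. Its last step is the second moment argument of Janson (1995), used for white spiked models by Banerjee and Ma (2018).

**Lemma A.4.** *Let $\Sigma$ and $\Sigma'$ be regular, where $\Sigma'$ replaces one zero entry of $\Sigma$ by $\theta\in(\epsilon,\bar\theta]$, and $\theta\to\vartheta$. Then $\Sigma\approx\Sigma'$.*

***Proof.*** Here $\Delta_\ell=\vartheta^\ell$ and $e^D=(1-\vartheta^2)^{-1/2}$. Write $\Sigma=\Lambda\oplus\Omega$, where $\Lambda$ contains the entries not exceeding $\epsilon$. Take independent $v\sim N(0,\Lambda/\mathrm{tr}(\Lambda^2))$, $y\sim N_n(0,I)$ and a standard Gaussian matrix $Z$. Put
$$u=\Lambda^{1/2}v,\qquad\gamma=1/\{u^T(\theta I-\Lambda)^{-1}u\}\le\theta/\|u\|^2.$$
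Given $v$, the columns of $\Lambda^{1/2}(Z+\gamma^{1/2}vy^T)$ are i.i.d. $N(0,\Lambda+\gamma uu^T)$.

The matrix $\Lambda+\gamma uu^T$ has eigenvalue $\theta$, with eigenvector $(\theta I-\Lambda)^{-1}u$. Its other eigenvalues interlace those of $\Lambda$. They are therefore at most $\epsilon$, and their $\ell$th power sum is within $\epsilon^\ell$ of $\mathrm{tr}(\Lambda^\ell)$. Append an independent block with covariance $\Omega$. Apply Lemma A.3 to the small eigenvalues, and add the common independent contributions of $\theta$ and $\Omega$. This shows that the conditional Gram law is within $o(1)$ of $P_{\Sigma'}$ in total variation, uniformly in $v$.

We have $\|u\|^2\to1$ and $\|y\|^2/n\to1$ in probability. Choose $\eta\to0$ so that the event $\mathcal E=\{\|u\|^2\ge1-\eta,\ \|y\|^2\le(1+\eta)n\}$ has probability tending to one. Let $\tilde P$ be the Gram law given $\mathcal E$, and put $R=d\tilde P/dP_\Sigma$. Then $\tilde P$ is also within $o(1)$ of $P_{\Sigma'}$.

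Let primes on $v,y,\gamma,\mathcal E$ denote an independent copy. Jensen's inequality and the second moment formula for a mixture of Gaussian shifts give
$$P(\mathcal E)^2E_\Sigma R^2\le E\big[1_{\mathcal E}1_{\mathcal E'}\exp\{(\gamma\gamma')^{1/2}(v^Tv')(y^Ty')\}\big]\le E\exp\Big\{\frac{\theta^2(1+\eta)n\,(v^Tv')^2}{2(1-\eta)\|u\|^2}\Big\},$$
where we integrated over $y'$ without its constraint. Given $v$, we have $v^Tv'\sim N(0,\|u\|^2/\mathrm{tr}(\Lambda^2))$. Hence $\limsup E_\Sigma R^2\le(1-\vartheta^2)^{-1/2}=e^D$.

Put $D_K=\sum_{\ell\le K}\Delta_\ell^2/(2\ell)$ and $g=\min(b,e^{\Xi_K})$. By Lemma 2.2, $\Xi_K$ converges to $N(-D_K/2,D_K)$ under $P_\Sigma$ and to $N(D_K/2,D_K)$ under $\tilde P$. Since $E_\Sigma(R-g)^2=E_\Sigma R^2-2E_{\tilde P}\,g+E_\Sigma g^2$, we obtain
$$\limsup_{b\to\infty}\limsup_{p\to\infty}E_\Sigma(R-g)^2\le e^D-e^{D_K}.$$
The right side vanishes as $K\to\infty$, and the limit laws of $\Xi_K$ are tight. Together with $E_\Sigma|R-dP_{\Sigma'}/dP_\Sigma|\to0$, this gives (A.6). □

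***Proof of Theorem 4.1.*** Take both matrices diagonal, and rescale them by a common factor so that $\mathrm{tr}(\Sigma_0^2)=n$. By (4.1), $\mathrm{tr}(\Sigma_1^2)=n+O(1)$. Thus both are regular for suitable $\epsilon$, $\bar\theta$ and $k_0$. Pass to a subsequence along which the number of entries above $\epsilon$ in each matrix is constant, these entries converge, and every trace difference converges.

Let $\Lambda_i$ be $\Sigma_i$ with its entries above $\epsilon$ set to zero. Repeated use of Lemma A.4 gives $\Lambda_i\approx\Sigma_i$, and Lemma A.3 gives $\Lambda_0\approx\Lambda_1$. Hence $\Sigma_0\approx\Sigma_1$.

For large $p$ and all $\ell$ above a fixed value, $\mathrm{tr}(\Sigma_i^\ell)\le k_0\bar\theta^\ell+p\epsilon^\ell\le(k_0+1)\bar\theta^\ell$. Dominated convergence in (4.1) then gives $D=d^2$. □

***Proof of Lemma 4.1.*** For a distribution $F'$, write $\mathbf m(F')=(\int x^\ell dF')_{\ell=1}^J$. Let $\mathcal C$ be the convex hull of $\{(x,\dots,x^J):x\ge0\}$, and let $e_J$ be the last coordinate vector. By (1.3), there is a constant $c_0>0$ with $\eta=c_0kp^{aJ}/p\le1$. Consider
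$$\mathbf m_p=\mathbf m(F_p)+\frac{\mathbf m(\delta_{p^a})-\mathbf m(F_p)}{c_0p^{aJ}}\ \longrightarrow\ \mathbf m(F)+e_J/c_0.$$

The limit is interior to $\mathcal C$. Otherwise, separation gives a nonzero polynomial $f$ of degree at most $J$, nonnegative on $[0,\infty)$, with $\int f\,dF+f_J/c_0\le0$. Here $f_J\ge0$ is its coefficient of $x^J$. Then $f_J=0$ and $f$ vanishes on the support of $F$. This gives $\nu<J$, a contradiction.

The limit is therefore interior to the convex hull of finitely many points of the curve. So, for large $p$, $\mathbf m_p=\mathbf m(F_p')$ for a distribution $F_p'$ on a fixed finite set. Put $F_p^0=(1-\eta)F_p+\eta F_p'$, and let a fixed interval $[0,M]$ contain the supports of $F_p$ and $F_p'$. By construction, the first $J$ moments of $F_p^0$ equal those of $(1-k/p)F_p+(k/p)\delta_{p^a}$, the spectral distribution of $\Sigma$.

Let the eigenvalues of $\Sigma_0$ be the $j/p$ quantiles of $F_p^0$, $j=1,\dots,p$. Monotonicity of the quantile function gives $|\mathrm{tr}(\Sigma_0^\ell)-p\int x^\ell dF_p^0|\le M^\ell$, which proves the claim for $\ell\le J$. For $\ell>J$, the trace difference is $kp^{a\ell}+O(kp^{aJ}M^\ell)$ uniformly in $\ell$, which proves the rest. □

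***Proof of Theorem 4.2.*** The assumption gives $\limsup t<1$ and $t=O(k^{-2/(J+1)})$. Under both $H_0$ and the given alternative, $\rho=O(p^{-a})$.

(i) Take $\Sigma_0$ from Lemma 4.1. It satisfies (A-ii) with $k_0=0$. The matrix $\Sigma$ has $\theta_1=t^{1/2}$, so it satisfies (A-ii) with $k_0=k$ if $\kappa=0$, and with $k_0=0$ if $\kappa>0$. Since $J\ge2$, we have $n/\mathrm{tr}(\Sigma_0^2)=tp^{-2a}\{1+O(1/p)\}$. Thus the terms of (4.1) with $\ell\le J$ tend to zero, and the others sum to $k^2V_J(t)+o(1)$.

Given a test $\varphi$ of the $p\times n$ data matrix $X$, average $\varphi(OX)$ over Haar orthogonal matrices $O$. The result is a function $\bar\varphi$ of $G=X^TX$. Every sequence $O\Sigma_0O^T$ satisfies $H_0$, so $E_{\Sigma_0}\bar\varphi\le\alpha+o(1)$. Theorem 4.1 and the Neyman–Pearson lemma give $E_\Sigma\bar\varphi\le\Phi(d-z_\alpha)+o(1)$. The left side is the average power of $\varphi$ over the matrices $O\Sigma O^T$, so it bounds the infimum from above.

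(ii) Since $V_J(t)-V_{J,K}(t)\le t^{K-J}V_J(t)$, it suffices to prove the size bound and the power bound $\Phi(kV_{J,K}(t)^{1/2}-z_\alpha)+o(1)$. If $J=L$, then (1.3) gives
$$n=O\{p\,(kp^{a(L+1)})^{-2/(L+1)}\}=o(p^{1-2/(L+1)}), \tag{A.10}$$
and Theorem 3.1 applies.

Let $J=\nu<L$. Lemma 2.2 applies under $H_0$ because $\theta_1\to0$. It applies under the alternative because $\theta_1=t^{1/2}$ and $\omega_4/n=tkp^{2a}/s_2+O(\rho^2)\to0$. Also, $Y_1=O_P(1)$ by Lemma 2.1. The polynomial $Q_\ell$ is monic of degree $\ell$ with coefficients $O(p^{a/2})$, and $\rho p^{a/2}\to0$. Hence the estimator $\hat Q_\ell$ of $\mathrm{tr}\,Q_\ell(\Sigma)$ satisfies
$$\rho^\ell\{\hat Q_\ell-\mathrm{tr}\,Q_\ell(\Sigma)\}=(2\ell)^{1/2}Y_\ell+o_P(1).$$
Under $H_0$, $Q_\ell\le0$ on the spectrum for large $p$, which gives the size bound. Under the alternative, $\rho^\ell\,\mathrm{tr}\,Q_\ell(\Sigma)=k\rho^\ell Q_\ell(p^a)=kt^{\ell/2}\{1+o(1)\}$. The power bound follows as in the proof of Theorem 3.1. □

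***Proof of Theorem 5.1.*** Since $s_2\ge s_1^2/p$, we have $C_K\ge cp^{1-2a-2\kappa/(L+1)}$ with $c>0$ and a positive exponent. Hence $m=o(C_K)$, and Lemma 2.1 gives $E|N/C_K-1|\to0$.

Choose $\eta\to0$ such that $|\hat n/C_K-1|\le\eta$ with probability tending to one. The second sample is independent of the pilot. Theorem 3.1 applies to every deterministic sequence of sample sizes in this range, because (A.10) holds for it under $H_0$. Its conclusions are thus uniform over the range. Conditioning on the pilot and using $kV_{L,K}(t_K)^{1/2}=z_\alpha+z_\beta$ completes the proof. □

***Proof of Theorem 5.2.*** Let $n=\lfloor(1-\varepsilon)C_\infty\rfloor$. The event that $N\le n$ and $H_0$ is rejected defines a test of asymptotic level $\alpha$ based on $n$ observations. For $t=np^{2a}/s_2$,
$$kV_L(t)^{1/2}\le(1-\varepsilon)^{(L+1)/2}(z_\alpha+z_\beta)=:d_\varepsilon.$$
Apply Theorem 4.2(i) along subsequences on which the left side converges. For some choice of eigenvectors, the event has probability at most $\Phi(d_\varepsilon-z_\alpha)+o(1)$. For that choice,
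$$P(N>n)\ge1-\beta-\Phi(d_\varepsilon-z_\alpha)+o(1).$$
Since $d_\varepsilon<z_\alpha+z_\beta$, the result follows. □
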